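# How Long to Pareto Efficiency When Almost Everything Is Known?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Uncoupled dynamics are known to need exponentially many periods to reach a Pareto efficient and individually rational outcome. We show that uncoupledness can be almost entirely dropped. Consider $n$-player games whose payoffs are integers bounded by a large enough constant. With at least three actions per player, the worst-case communication is exponential in $n$, even with randomization, unless some player knows *all* the payoff functions. With two actions, it is exponential whenever every player is ignorant of at least two payoff functions.

## 1 Introduction

A dynamic is *uncoupled* if each player knows no payoff function but her own. Conitzer and Sandholm [5] proposed communication complexity as a tool for bounding the speed of such dynamics. Exponential bounds followed for Nash equilibria (Hart and Mansour [7]) and for approximate Nash equilibria (Babichenko and Rubinstein [3]). Babichenko [2] proved an exponential bound for outcomes that are Pareto efficient and individually rational (PIR). One might blame this last result on the severity of the informational assumption, and hope that well-informed players reach efficiency quickly. We ask how much they would have to know.

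With three or more actions, somebody has to know the entire game. Let each of $n$ players have $m$ actions, and let $\tau$ be the size of a smallest set of payoff functions that no single player knows in full. Uncoupledness gives $\tau=2$. If every player misses just one payoff function, each a different one, then $\tau=n$. We prove that for every $\delta>0$, a deterministic procedure needs order at least

$$m^n/(2+\delta)^\tau$$

bits to reach a PIR outcome, and a randomized one needs at least the fourth root of this. The payoffs are integers bounded in terms of $\delta$ alone. The bounds allow an additive error of $1/(8\tau)$. In the case $\tau=n$ just described, an error larger by a constant factor makes the problem easy.

The proof in [2] is a reduction from two-party set disjointness. Overlapping knowledge leads instead to the number-on-forehead model of Chandra, Furst and Lipton [4]. For $k$-party disjointness on $N$ elements, the best lower bounds that we know for general $k$ are $\Omega(N/4^k)$ for deterministic protocols (Rao and Yehudayoff [11]) and $\Omega(\sqrt N/(k2^k))$ for randomized ones (Sherstov [12]). Here $N\le m^n$ and $k=\tau$, so these bounds say nothing when $m\le4$ and $\tau=n$. They also fail to cover binary games in which each player misses two or three payoff functions.

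Our main technical result lowers the base from $4$ to $2+\delta$, for the problem of detecting a column with a positive sum in a bounded integer matrix. It uses the sizes of the payoffs, and hides small efficiency losses behind random side payments. The analysis builds on Sherstov's discrepancy argument [13], which descends from Babai, Nisan and Szegedy [1]. Lower bounds for almost $\log_2N$ parties were known for other functions [1, 6], but we know of no way to embed those functions in the PIR problem.

## 2 Preliminaries

We follow the notation of [2]. There are $n\ge2$ players, each with the action set $\{0,\dots,m-1\}$, where $m\geq2$. The set of action profiles is $A$. The payoff function $u^i:A\to\mathbb R$ of player $i$ is extended linearly to $\Delta(A)$, and the *feasible* payoff vectors are the vectors $u(s)$ with $s\in\Delta(A)$. Let $\Gamma^n_m(q)$ be the set of such games with integer payoffs in $[-q,q]$.

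The individually rational level of player $i$ is $v^i=\max_{a^i}\min_{a^{-i}}u^i(a^i,a^{-i})$. For $\varepsilon\ge0$, a distribution $s\in\Delta(A)$ is *$\varepsilon$-PIR* if

* $u^i(s)\ge v^i-\varepsilon$ for every $i$, and
* no feasible vector $x$ satisfies $x^i>u^i(s)+\varepsilon$ for every $i$.

For $\varepsilon=0$ these are the PIR distributions of [2]. Every distribution whose payoff is within $\varepsilon$ of a PIR payoff in the supremum norm is $\varepsilon$-PIR. Our lower bounds therefore apply also to the notion of approximation used in [2].

A *knowledge structure* is a commonly known list $D=(D_1,\dots,D_n)$ of sets of players, with $j\notin D_j$. Player $j$ is given $u^i$ exactly when $i\notin D_j$. If all the $D_j$ are nonempty, put

$$\tau(D)=\min\{|T| : T\cap D_j\ne\varnothing\text{ for every }j\}.$$

Then $2\le\tau(D)\le n$.

### 2.1 Communication Complexity

In an *$\varepsilon$-PIR procedure* the players broadcast bits, each depending on the sender's knowledge and on the earlier bits. At the end they all name the same $\varepsilon$-PIR distribution. We write $CC_D(\varepsilon\text{-}PIR,\mathcal G)$ for the least worst-case number of bits of a deterministic procedure for a family $\mathcal G$. We write $RCC_D$ when public randomness is allowed and the procedure must succeed with probability at least $2/3$ in every game.

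One period of play can be broadcast in $n\lceil\log_2m\rceil$ bits. Dividing our lower bounds by this number gives lower bounds on the number of periods of a dynamic.

In the *number-on-forehead* model the input is a matrix with $k$ rows, and party $i$ sees every row except row $i$. A *cylinder intersection* is a product $\chi=\chi_1\cdots\chi_k$ of $\{0,1\}$-valued functions of the matrix, where $\chi_i$ does not depend on row $i$. Fixing some of the columns leaves a cylinder intersection. We use two known facts.

**Fact A** ([1]; see [8]). A deterministic $t$-bit protocol has at most $2^t$ transcripts. On the admissible inputs, the indicator of each transcript agrees with a cylinder intersection.

**Fact B** (Nisan and Szegedy [9]). There is a constant $\alpha\in(0,1]$ such that every real polynomial that approximates the OR of $L$ bits pointwise within $2/5$ has degree at least $\alpha\sqrt L$.

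Finally, $SUM_{k,N,Q}$ is the following number-on-forehead problem. The input is a $k\times N$ integer matrix with entries in $[-Q,Q]$, in which every column sum is either $1$ or negative. The parties must announce whether some column has sum $1$.

## 3 The Results

We begin with the easy case.

**Claim 1** *If some $D_j$ is empty, then $CC_D(PIR,\Gamma^n_m(q))\le \mathrm{poly}(n,\log m,\log q)$.*

**Proof.** Player $j$ maximizes $\sum_iu^i(s)$ over $s\in\Delta(A)$, subject to $u^i(s)\ge v^i$ for all $i$. A profile of maxmin actions satisfies the constraints, and every optimal solution is PIR. A basic optimal solution has at most $n+1$ nonzero weights. By Cramer's rule they are rationals of length $\mathrm{poly}(n,\log q)$. Player $j$ announces such a solution. ■

Our main theorem concerns all the other knowledge structures.

**Theorem 2** *For every $\delta>0$ there are an integer $q$ and a constant $c>0$ with the following property. Let $n,m\ge2$, let all the sets $D_j$ be nonempty, let $\tau=\tau(D)$, and let $0\le\varepsilon\le1/(8\tau)$. Then*

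$$CC_D(\varepsilon\text{-}PIR,\Gamma^n_m(q))\ge c\,\frac{m^n}{(2+\delta)^\tau}-2,$$

$$RCC_D(\varepsilon\text{-}PIR,\Gamma^n_m(q))\ge c\left(\frac{m^n}{(2+\delta)^\tau}\right)^{1/4}-6.$$

Taking $\delta=1/2$ and using $\tau\le n$ gives a converse to Claim 1.

**Corollary 3** *There is an absolute constant $q$ such that, if $m\ge3$ and no player knows all the payoff functions, then*

$$RCC_D(PIR,\Gamma^n_m(q))\ge2^{\Omega(n)}.$$

For binary games, two unknown payoff functions per player are enough.

**Corollary 4** *For every $\gamma\in(0,1/12)$ there is a $q$ such that, if $|D_j|\ge2$ for every $j$, then*

$$CC_D(PIR,\Gamma^n_2(q))=\Omega(2^{(1/3-\gamma)n}),\qquad RCC_D(PIR,\Gamma^n_2(q))=\Omega(2^{(1/12-\gamma)n}).$$

**Proof.** Choose a pair of players from each $D_j$. These pairs form a graph with $n$ vertices and at most $n$ edges. By Turán's theorem it has an independent set of size at least $n/3$. The complement of this set meets every $D_j$, so $\tau\le2n/3$. Apply Theorem 2 with a small $\delta$. ■

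To prove Theorem 2, we first embed $SUM$ in a game, and then prove a lower bound for $SUM$.

### 3.1 From column sums to games

The embedding must use a large part of the $m^n$ profiles, and still give each player an action that secures her a payoff of zero.

**Lemma 5** *Let $k=\tau(D)$, $m^n\ge k2^k$, $q=2Q+2$ and $\varepsilon\le1/(8k)$. There is an $N\ge m^n/4$ such that every $t$-bit $\varepsilon$-PIR procedure for $\Gamma_m^n(q)$ yields a $(t+1)$-bit protocol for $SUM_{k,N,Q}$, with no greater error probability.*

**Proof.** Number the players so that $T=\{1,\dots,k\}$ meets every $D_j$. Put

$$U(a)=\{i\in T: a^i\ne0\},\qquad E=\{a\in A:|U(a)|>k/2\},\qquad N=|E|.$$

For a uniform profile, $|U(a)|$ is binomial with success probability at least $1/2$. Hence $N\ge m^n/4$. We index the columns of the input matrix $H$ by $E$.

For $a\in E$, define $f(a)\in\mathbb Z^T$ to be $Q$ on $T\setminus U(a)$, to be $-Q$ on the first $k-|U(a)|$ members of $U(a)$, and to be $0$ elsewhere. Its coordinates sum to zero.

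Let $Z$ be the set of vectors in $\{-1,0,1\}^T$ with exactly $\lfloor k/2\rfloor$ entries $-1$ and exactly $\lfloor k/2\rfloor$ entries $1$. These are the vertices of the polytope $\{x\in[-1,1]^T:\sum_ix^i=0\}$. Assign distinct profiles $a_\zeta$ to the vectors $\zeta\in Z$, so that $U(a_\zeta)=\{i:\zeta^i=-1\}$.

Such an assignment exists. A set $S$ of size $\lfloor k/2\rfloor$ is the negative set of at most $\lceil k/2\rceil$ vectors in $Z$, while $(m-1)^{\lfloor k/2\rfloor}m^{n-k}$ profiles have $U(a)=S$. The latter number is at least $2^{\lfloor k/2\rfloor}\ge\lceil k/2\rceil$ if $m\ge3$, and it equals $2^{n-k}\ge k$ if $m=2$. None of the $a_\zeta$ lies in $E$.

A player outside $T$ gets $1$ on $E$ and $0$ elsewhere. A player $i\in T$ gets

$$u^i(a)=\begin{cases}H_{i,a}+f^i(a)&\text{if }a\in E,\\ q\,\zeta^i&\text{if }a=a_\zeta,\\0&\text{otherwise.}\end{cases}$$

The game lies in $\Gamma_m^n(q)$. Action $0$ never gives a negative payoff, so $v^i\ge0$ for all $i$. The total payoff of $T$ is the column sum at a profile in $E$, and is zero at every other profile. Let $s$ be $\varepsilon$-PIR and put $\theta=\sum_{i\in T}u^i(s)$. Then $\theta\ge-k\varepsilon\ge-1/8$.

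If all the column sums are negative, then $\theta\le-s(E)$, and so $s(E)\le1/8$.

If a column $a^*$ has sum $1$, we claim that $s(E)>1/4$. Suppose not. Then $\theta\le1/4$, and $-1/8\le u^i(s)\le3/8$ for $i\in T$. Put

$$x^i=u^i(s)+\frac{1/2-\theta}{k}\qquad(i\in T).$$

We have $x^i>u^i(s)+\varepsilon$, $|x^i|\le1$ and $\sum_{i\in T}x^i=1/2$. The vector $(2x^i-u^i(a^*))_{i\in T}$ thus has sum zero and entries in $[-q,q]$. It is therefore the payoff to $T$ of some distribution $s'$ on the profiles $a_\zeta$. The equal mixture of $a^*$ and $s'$ gives $x^i$ to each $i\in T$. It gives every other player $1/2>s(E)+\varepsilon$. This contradicts the choice of $s$.

For $i\in T$ the function $u^i$ depends on row $i$ only, and the other payoff functions do not depend on $H$. So player $j$ can be simulated by any party in $T\cap D_j$. The parties run the procedure, and one of them announces whether $s(E)>1/4$. ■

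### 3.2 A discrepancy bound

We will plant one column with a high sum among many columns with lower sums. Here we define a quantity that controls how many columns are needed to hide it.

A *pair of height $\ell\ge1$* consists of two finite nonnegative measures $(\nu,\pi)$ on $\mathbb Z^\ell$ with the following property: for some $\theta$, the measure $\pi$ is supported on vectors with sum $\theta$, and $\nu$ on vectors with sum less than $\theta$.

Write a vector as $(x,r)$, where $x$ is its first entry. Let $\nu(r)$ and $\pi(r)$ be the marginals, and let $\nu(x\mid r)=\nu(x,r)/\nu(r)$. We set $0/0=0$ and $y/0=\infty$ for $y>0$. Define

$$\nu_{x,x'}(r)=\nu(x,r)\,\nu(x'\mid r),\qquad \pi_{x,x'}(r)=\pi(x,r)\,\nu(x'\mid r).$$

Note that $\nu_{x,x'}=\nu_{x',x}$, and that $\pi_{x,x'}=0$ unless $x>x'$. For $\ell\ge2$ these two measures form a pair of height $\ell-1$. Define recursively

$$V(\nu,\pi)=\sum_r\frac{\pi(r)^2}{\nu(r)},\qquad W(\nu,\pi)=V(\nu,\pi)+\sum_{x>x'}W(\nu_{x,x'},\pi_{x,x'}),\tag{1}$$

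where the last sum is omitted if $\ell=1$. By induction, $W$ is unchanged when both measures are translated by the same vector, and

$$W(c\nu,c'\pi)=\frac{c'^2}{c}\,W(\nu,\pi)\qquad(c,c'>0).\tag{2}$$

A *block* is a finite set $B$ of columns, where each $a\in B$ carries a pair $(\nu^a,\pi^a)$ of height $\ell$. We require that $\nu^a$ be a probability measure and that $W(\nu^a,\pi^a)<\infty$. Column $a$ is filled with a vector $\xi_a\in\mathbb Z^\ell$, followed in row $\ell+1$ by a sign $b_a\in\{-1,1\}$. Put

$$\Psi_B(\xi,b)=2^{-|B|}\sum_{g\in B}b_g\,\pi^g(\xi_g)\prod_{a\in B\setminus\{g\}}\nu^a(\xi_a),\qquad W(B)=\sum_{a\in B}W(\nu^a,\pi^a).$$

The next proof uses Sherstov's observation [13] that duplicating a row turns each block into two blocks. This compensates for the square root in the Cauchy–Schwarz inequality.

**Lemma 6** *For every finite family $\mathcal B$ of disjoint blocks of height $\ell$, and every cylinder intersection $\chi$ on the $\ell+1$ rows,*

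$$\Big|\sum_{\xi,b}\chi(\xi,b)\prod_{B\in\mathcal B}\Psi_B(\xi,b)\Big|\le\prod_{B\in\mathcal B}\sqrt{W(B)}.$$

**Proof.** We use induction on $\ell$; the statement is trivial for an empty family. Write $\xi_a=(x_a,r_a)$, $X=(x_a)$ and $R=(r_a)$. Write $\chi=\chi_1\chi'$, where $\chi'=\chi_2\cdots\chi_{\ell+1}$.

Since $W$ is finite, $\nu^a(r)=0$ implies $\pi^a(r)=0$. Hence $\Psi_B=P_B\,\varphi_B(X)$, where $P_B=2^{-|B|}\prod_{a\in B}\nu^a(r_a)$ is a probability measure and

$$\varphi_B(X)=\sum_{g\in B}b_g\frac{\pi^g(x_g,r_g)}{\nu^g(r_g)}\prod_{a\in B\setminus\{g\}}\nu^a(x_a\mid r_a).$$

The factor $\chi_1$ does not depend on $X$. By Cauchy–Schwarz with respect to $\prod_BP_B$, the square of the left side of the lemma is at most

$$\sum_{X,X',R,b}\chi'(X,R,b)\,\chi'(X',R,b)\prod_BP_B\,\varphi_B(X)\,\varphi_B(X').\tag{3}$$

The factor of $B$ is a double sum over $g,g'\in B$. Split it as $\Lambda_B+\Theta_B$, where $\Lambda_B$ collects the terms with $g=g'$. Then $\Lambda_B$ is nonnegative, and its total mass is $V(B):=\sum_{a\in B}V(\nu^a,\pi^a)$. The remainder is

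$$\Theta_B=2^{-|B|}\sum_{g\ne g'}b_gb_{g'}\;\pi^g_{x_g,x'_g}(r_g)\;\pi^{g'}_{x'_{g'},x_{g'}}(r_{g'})\prod_{a\ne g,g'}\nu^a_{x_a,x'_a}(r_a).$$

Both parts are absolutely summable. Expand the product in (3) by choosing $\Lambda_B$ or $\Theta_B$ for each block.

If $\ell=1$, then $\chi'$ does not depend on $b$. Every term containing some $\Theta_B$ vanishes when summed over $b$. So (3) is at most $\prod_BV(B)=\prod_BW(B)$.

Let $\ell\ge2$, and let $\kappa_a(x,x')$ be the total mass of $\nu^a_{x,x'}$. Each $\kappa_a$ is a symmetric probability distribution on $\mathbb Z^2$. Fix $X,X'$, and split $B$ into $B^+$, $B^-$ and $B^0$, according as $x_a>x'_a$, $x_a<x'_a$ or $x_a=x'_a$.

If $\kappa_a(x_a,x'_a)=0$ for some $a\in B$, then $\Theta_B=0$, because a pair with finite $W$ and $\nu=0$ also has $\pi=0$. Otherwise, give each $a\in B^+\cup B^-$ the pair

$$\big(\nu^a_{x,x'},\pi^a_{x,x'}\big)\big/\kappa_a(x,x'),\qquad x=\max(x_a,x_a'),\quad x'=\min(x_a,x_a').$$

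This makes $B^+$ and $B^-$ blocks of height $\ell-1$, and

$$\Theta_B=\Big(\prod_{a\in B}\kappa_a(x_a,x'_a)\Big)\,\Psi_{B^+}\Psi_{B^-}\,P^0,$$

where $P^0$ is a probability measure on the remaining entries of the columns in $B^0$.

Now take one term of the expansion. Fix $X$ and $X'$, all the entries of the blocks where $\Lambda_B$ was chosen, and all the entries of the sets $B^0$. Then $\chi'(X,\cdot)\chi'(X',\cdot)$ is a cylinder intersection on the remaining $\ell$ rows. By the induction hypothesis, the sum over the free entries is bounded in absolute value by a product, to which each block where $\Theta_B$ was chosen contributes

$$\sqrt{W(B^+)W(B^-)}\le\tfrac12\big(W(B^+)+W(B^-)\big).$$

By (2) and the symmetry of $\kappa_a$, the expectation of the right side under $\prod_{a\in B}\kappa_a$ is

$$\sum_{a\in B}\sum_{x>x'}W(\nu^a_{x,x'},\pi^a_{x,x'})=W(B)-V(B).$$

After summing over the fixed entries, the term is thus bounded by a product with the factor $V(B)$ for each choice of $\Lambda_B$, and $W(B)-V(B)$ for each choice of $\Theta_B$. These products add up to $\prod_BW(B)$. ■

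### 3.3 Hiding a loss behind side payments

For random sets, each of $B^+$ and $B^-$ keeps about a quarter of the columns, which is the source of the base $4$. With integer entries ties can be rare, and each can keep almost half. The difficulty is to prevent a high entry from revealing the planted column. Side payments achieve this. To keep the entries bounded, we use them only within groups of $p$ rows, at the price of a constant factor per group.

Fix an integer $p\ge1$, and set

$$\mu=1-2^{-p-3},\qquad Y=4^{p+3},\qquad\eta=1-\mu^Y,$$

$$\lambda_p=1-2^{-p},\qquad\lambda_{j-1}=\mu\lambda_j^2\quad(2\le j\le p).$$

A geometric variable with ratio $\lambda$ takes each integer value $z\ge0$ with probability $(1-\lambda)\lambda^z$. For $1\le j\le p$, a *random group of size $j$* is the vector

$$(y_1-z,\ y_2-y_1,\ \dots,\ y_j-y_{j-1}),\qquad y_j:=0.$$

Here the *loss* $z$ is geometric with ratio $\lambda_j$, the *payments* $y_1,\dots,y_{j-1}$ are geometric with ratio $\mu$, and all are independent. The entries sum to $-z$. The last $j-1$ entries determine the payments, and conversely.

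Write $\ell=pJ+j$ with $1\le j\le p$. Let $\omega_\ell$ be the law of a random group of size $j$, followed by $J$ independent *lower* groups of size $p$. Let $\pi_\ell$ be $\omega_\ell$ conditioned on all losses being zero and all payments being less than $Y$. Let $\nu_\ell$ be $\omega_\ell$ conditioned on some loss being positive. Then $(\nu_\ell,\pi_\ell)$ is a pair of height $\ell$.

**Lemma 7** $W(\nu_\ell,\pi_\ell)\le\ell\,2^{(p+2)\lceil\ell/p\rceil}$.

**Proof.** For $\beta\ge1$, let $\rho_{\ell,\beta}$ be the measure obtained by multiplying $\omega_\ell$ by

* $1$, if some lower group has a positive loss;
* $\beta$, if only the first group has a positive loss;
* $0$, if no group has a positive loss.

Put

$$K_1=\frac1{\lambda_1(1-\lambda_1)},\qquad K_j=\frac{1-\lambda_{j-1}}{\eta\,\lambda_j(1-\lambda_j)}\quad(2\le j\le p).$$

These numbers are at least $1$, and

$$K_1\cdots K_j=\frac1{\eta^{j-1}(1-\lambda_j)\,\lambda_1\cdots\lambda_j}.\tag{4}$$

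Let $C_\ell=K_1\cdots K_j\,(K_1\cdots K_p)^J$, so that $C_\ell=K_jC_{\ell-1}$ for $\ell\geq2$. We prove by induction on $\ell$ that

$$W(\rho_{\ell,\beta},\pi_\ell)\le\ell\,C_\ell\qquad\text{for all }\beta\ge1.\tag{5}$$

Abbreviate $\rho=\rho_{\ell,\beta}$, $\pi=\pi_\ell$ and $\lambda=\lambda_j$.

*The term $V$.* The marginal $\pi(r)$ is $\omega_\ell(r)$ conditioned on an event of probability $P=\eta^{j-1}(2^{-p}\eta^{p-1})^J$. On this event $\rho(r)=\beta\lambda\,\omega_\ell(r)$. Hence, by (4),

$$V(\rho,\pi)=\frac1{\beta\lambda P}\le C_\ell.$$

This proves (5) for $\ell=1$. For $\ell\ge2$ it remains to bound the last sum in (1) by $K_j(\ell-1)C_{\ell-1}$.

Write $x'=x-h$ with $h\ge1$. Replacing $x$ by $x'$ raises the first loss by $h$. Under $\rho(\cdot\mid r)$, the first loss has the law $(1-\lambda)\lambda^z$ on $z\ge0$ if some lower loss is positive. Otherwise it has the law $(1-\lambda)\lambda^{z-1}$ on $z\ge1$.

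*The case $j=1$.* Here $x=-z$, so $\pi_{x,x-h}=0$ unless $x=0$. Pairs with $\pi=0$ contribute nothing to (1). We have

$$\rho_{0,-h}=(1-\lambda)^2\lambda^h\,\rho_{\ell-1,1},\qquad \pi_{0,-h}=(1-\lambda)\lambda^{h-1}\,\pi_{\ell-1}.$$

By (2), the sum in (1) equals $W(\rho_{\ell-1,1},\pi_{\ell-1})$ times $\sum_{h\ge1}\lambda^{h-2}=K_1$.

*The case $j\ge2$.* Here $x=y_1-z$, so only $0\le x<Y$ contributes. For such $x$, every loss $z\ge0$ corresponds to an admissible payment $y_1=x+z$. Translate $r$ by adding $x$ to its first entry, which becomes $y_2-z$. The first group is now a group of size $j-1$, with loss $z$ and payments $y_2,\dots,y_{j-1}$.

In $\rho_{x,x-h}$, the payment $y_1$ and the two losses $z$ and $z+h$ contribute the factor

$$(1-\mu)\mu^{x+z}\cdot(1-\lambda)\lambda^z\cdot(1-\lambda)\lambda^{z+h}.$$

When all lower losses vanish there is a further factor, equal to $\beta/\lambda$ for $z\ge1$ and to $0$ for $z=0$. Since $\mu\lambda^2=\lambda_{j-1}$, after the translation we have

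$$\rho_{x,x-h}=\frac{(1-\mu)\mu^x(1-\lambda)^2\lambda^h}{1-\lambda_{j-1}}\;\rho_{\ell-1,\beta/\lambda},$$

$$\pi_{x,x-h}=\frac{(1-\mu)\mu^x}{\eta}\,(1-\lambda)\lambda^{h-1}\;\pi_{\ell-1}.$$

By (2), the sum in (1) equals $W(\rho_{\ell-1,\beta/\lambda},\pi_{\ell-1})$ times

$$\sum_{0\le x<Y}\ \sum_{h\ge1}\frac{(1-\mu)\mu^x}{\eta^2}\,(1-\lambda_{j-1})\,\lambda^{h-2}=K_j.$$

In both cases the induction hypothesis gives (5).

*The constants.* We have $\mu^Y\le\exp(-2^{p+3})\le1/(8p)$, so $\eta^{p-1}\ge7/8$. Also $\lambda_j\ge(\mu\lambda_p)^{2^{p-j}}$, so

$$\lambda_1\cdots\lambda_p\ge(\mu\lambda_p)^{2^p-1}\ge\frac7{8e}.$$

By (4), $K_1\cdots K_p\le(8/7)^2e\,2^p<2^{p+2}$. Therefore $C_\ell\le2^{(p+2)\lceil\ell/p\rceil}$. Finally, $\rho_{\ell,1}=c\,\nu_\ell$ with $0<c\le1$, so (2) gives $W(\nu_\ell,\pi_\ell)\le W(\rho_{\ell,1},\pi_\ell)$. ■

### 3.4 The lower bound

We now pass from discrepancy to communication. The deterministic argument is that of Rao and Yehudayoff [11], and the randomized one follows Sherstov [13].

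**Theorem 8** *Let $k\ge2$ and $p\ge1$. Put $Q=2p\,4^{p+3}$ and $w=(k-1)\,2^{(p+2)\lceil(k-1)/p\rceil}$. Then $SUM_{k,N,Q}$ has deterministic complexity at least $N/(17w)-1$, and randomized complexity (with error $1/3$) at least $c_0(N/w)^{1/4}-5$, where $c_0>0$ is an absolute constant.*

**Proof.** Let $\ell=k-1$. Take $L$ independent blocks of $M$ columns each, where $LM\le N$. In each block choose one column $g$ uniformly and draw it from $\pi_\ell$. Draw the other columns independently from $\nu_\ell$. Fill row $k$ with independent uniform signs. The *sign of the block* is $b_g$. The block signs $\sigma_1,\dots,\sigma_L$ are independent and uniform.

If every column carries the pair $(\nu_\ell,\pi_\ell/M)$, then $\Psi_B$ is the law of the block multiplied by its sign. By (2) and Lemma 7, $W(B)\le w/M$. Fix the blocks outside a set $I$, apply Lemma 6, and average. For every cylinder intersection $\chi$ this gives

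$$\Big|\mathbb E\Big[\chi\prod_{i\in I}\sigma_i\Big]\Big|\le(w/M)^{|I|/2}.\tag{6}$$

To obtain an input of $SUM$, replace each entry in the first $\ell$ rows by the nearest point of $[-pY,Y]$, and then double it. The truncation does not affect a column drawn from $\pi_\ell$, so the final sum of such a column is $b_g$. If the truncation raises an entry of a group, the new sum of that group is at most $-pY+(p-1)Y<0$. Otherwise the sum of the group does not increase. Hence a column drawn from $\nu_\ell$ has final sum at most $-2+1<0$.

Add $N-LM$ fixed columns with negative sums. The resulting input is admissible, and its answer is "yes" exactly when some $\sigma_i=1$. Each row was transformed separately, so (6) holds also for cylinder intersections of the new matrix.

*Deterministic protocols.* Take $M=\lceil16w\rceil$ and $L=\lfloor N/M\rfloor$, and consider a $t$-bit protocol. The answer is "no" with probability $2^{-L}$. If $\chi$ is the indicator of a transcript that answers "no", then $\prod_i\sigma_i=(-1)^L$ whenever $\chi=1$. By (6), $\mathbb E\chi\le4^{-L}$. Fact A gives $2^{-L}\le2^t4^{-L}$, so $t\ge L\ge N/(17w)-1$.

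*Randomized protocols.* Let $K=(2e/\alpha)^2$ and $c_0=\alpha(8K)^{-1/4}$. Take $L=\lfloor\sqrt{N/(2Kw)}\rfloor$. If $L=0$ the claimed bound is negative, so assume $L\ge1$. Take $M=\lceil KwL\rceil$; then $LM\le N$.

Let $F(\sigma)$ be the probability that a $t$-bit protocol answers "yes", given the block signs. Then $F$ approximates the OR of the events $\sigma_i=1$ within $1/3$. By Fact A and (6), its Fourier coefficients satisfy $|\hat F(I)|\le2^t(w/M)^{|I|/2}$. For $d=\lceil\alpha\sqrt L\rceil$ we get

$$\sum_{|I|\ge d}|\hat F(I)|\le2^t\sum_{i\ge d}\Big(\frac{eL}d\sqrt{\frac wM}\Big)^i\le2^{t+1-d}.$$

This must exceed $1/15$. Otherwise the part of $F$ of degree less than $d$ would approximate OR within $2/5$, contrary to Fact B. Hence $t>d-5\ge c_0(N/w)^{1/4}-5$. ■

**Proof of Theorem 2.** Choose $p$ with $2^{1+2/p}<2+\delta$. Take $Q$ and $w$ as in Theorem 8, with $k=\tau$, and let $q=2Q+2$. Then

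$$w\le k\,2^{p+2}\,(2^{1+2/p})^k\le C(2+\delta)^k,$$

where $C$, like $q$, depends only on $\delta$. If $m^n\ge k2^k$, both bounds follow from Lemma 5 and Theorem 8. If $m^n<k2^k$, then $m^n/(2+\delta)^k$ is bounded in terms of $\delta$, and both bounds are trivial for small $c$. ■

## 4 Upper bound

The error allowed in Theorem 2 shrinks as $\tau$ grows. The following procedure shows that, in general, it has to.

**Proposition 9** *If each payoff function is unknown to at most $d$ players, and $\varepsilon\ge2qd/n$, then*

$$CC_D(\varepsilon\text{-}PIR,\Gamma^n_m(q))\le\mathrm{poly}(n,\log m,\log q).$$

**Proof.** Let $t^*=\max_s\min_i(u^i(s)-v^i)$; then $t^*\ge0$. Each player $j$ announces a distribution $s_j$ that maximizes $\min_{i\notin D_j}(u^i(s)-v^i)$. This is a linear program, and as in Claim 1 it has an optimal solution of polynomial length. The players output the average $s$ of the $s_j$.

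Fix a player $i$. All but at most $d$ of the $s_j$ give her at least $v^i+t^*$. The others give her at least $-q\ge v^i+t^*-2q$. Thus $u^i(s)\ge v^i+t^*-\varepsilon\ge v^i-\varepsilon$. A feasible vector that exceeded $u(s)$ by more than $\varepsilon$ in every coordinate would contradict the definition of $t^*$. ■

Suppose that the players sit in a circle, and that each is ignorant only of her right neighbor's payoff function. Let $m\ge3$, and let $q$ be the constant of Corollary 3. Then the communication is exponential for $\varepsilon\le1/(8n)$ and polynomial for $\varepsilon\ge2q/n$.

## 5 Comments

**1. Larger payoffs.** Taking $p=\tau-1$ in Theorem 8 removes the $\delta$. For payoffs of $O(\tau)$ bits, the deterministic bound becomes $c\,m^n/(\tau2^\tau)-2$, with an absolute constant $c>0$.

**2. Uncoupled binary games.** The discussion paper [2] notes that its proof for binary games does not extend directly to approximate PIR. With $\tau=2$, Theorem 2 gives a deterministic bound of $\Omega(m^n)$ for every $m\ge2$, with bounded payoffs and the constant error $1/16$.

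**3. Social welfare.** The bounds of Theorem 2 hold, up to an additive constant, for finding a profile that maximizes the sum of the payoffs. Use the rows of a $\tau\times m^n$ matrix as the payoff functions of $T$, and give the other players zero. Once a maximizing profile is known, $O(\log Q)$ further bits reveal the sign of its column sum.

**4. The remaining case.** For binary games, Theorem 2 gives an exponential bound whenever $\tau\le(1-\gamma)n$ for a fixed $\gamma>0$, with $q$ depending on $\gamma$. We do not settle binary games with $\tau=n-o(n)$. For the circle of Section 4 and bounded payoffs, this is a problem with $n$ parties and $O(2^n)$ bits on each forehead. It therefore lies at the logarithmic barrier for number-on-forehead lower bounds (see [10]).
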